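# RAD: Robust Active Distillation with Polylogarithmic Query Cost and an Exact Query Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many queries are needed to distill a black-box model into a surrogate family that need not contain it, when inputs can be sampled from the region where the two models diverge. The main theorem of AID (Hoang et al., WWW 2021) asserts a disagreement rate of $(\epsilon/3)(1+1/\gamma^2)$ after roughly $\gamma^{-2}$ queries, where $\epsilon$ is the fitting error and $\gamma$ is the black box's margin. It assumes nested disagreement regions and omits a necessary capacity term. Taking $\epsilon$ to be the population fitting error and the input distribution to be known, we prove the smaller rate $0.29\epsilon/\gamma^2$ without nesting. The query cost is linear in the log-size of the family and polylogarithmic in every other parameter. We then determine the cost of going below this error floor. If some surrogate is uniformly within KL divergence $\rho<\gamma^2/2$ of the black box, the worst-case cost of disagreement rate $\tau$ is $\tau^{-1/K}$ times the log-size of the family, up to a factor logarithmic in $1/\tau$. Here $K$ is given by an explicit recursion, and it has order $\rho^{-1/4}$ for a standard range of black-box scores.

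## KEYWORDS

model distillation, active learning, random counterexamples, misspecification

## 1 INTRODUCTION

An institution that subscribes to a black-box predictor often wants a transparent local copy of it. Unlabeled records are available on site, but each answer from the black box costs money and privacy. The Active Distillation Machine (AID) of Hoang et al. [9] therefore concentrates its queries on inputs where the KL divergence between the surrogate and the black box exceeds a threshold.

Theorem 3 of [9] assumes that this region can be sampled at threshold $\gamma^2$. It asserts that $\frac{r}{2\gamma^2}\log\frac{2r}{\delta}$ samples give disagreement rate at most $\frac{\epsilon}{3}(1+\gamma^{-2})$ with probability $1-\delta$. Here $\epsilon$ is the squared logit error on the training data, and $r\to1$ as $\epsilon\to0$. This guarantee has three limitations.

(1) **No Capacity Term.** The proof treats the fitted surrogate as independent of its training data. The statement is false without a dependence on the surrogate family (Section 6.1).

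(2) **Nesting and Margin Cost.** Every new disagreement region is assumed to lie inside the previous one, and the cost is polynomial in $1/\gamma$.

(3) **Error Floor.** The bound stops at order $\epsilon/\gamma^2$, even when some surrogate reproduces every label of the black box.

We develop Robust Active Distillation (RAD), which only queries and returns members of a given surrogate family $\mathcal G$. Our contributions are as follows.

(1) **A Smaller Error at Polylogarithmic Cost.** RAD comes within $\epsilon/(25\gamma^2)$ of the best disagreement rate in $\mathcal G$, so its rate is at most $0.29\epsilon/\gamma^2$. It needs no nesting, and its cost is $\log|\mathcal G|$ times polylogarithmic factors (Theorem 1).

(2) **The Exact Exponent below the Floor.** Under misspecification $\rho$, any rate $\tau$ is reached with $O(K\tau^{-1/K}\log|\mathcal G|)$ queries at constant confidence (Theorem 2). No algorithm has a better exponent (Theorem 3).

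(3) **A Separation from Fixed Thresholds.** Algorithms confined to AID's threshold $\gamma^2$ can need $\Omega(\tau^{-1/2})$ queries on problems that RAD solves with $O(\log^2(1/\tau))$ queries (Theorem 3).

## 2 RELATED WORKS

**Random counterexamples.** Angluin and Dohrn [2] identify a target in a finite class $\mathcal G$ with $\log_2|\mathcal G|$ expected queries from that class, when counterexamples are drawn from a known distribution. Bhatia [4] extends this to non-binary values. Chase, Freitag and Reyzin [7] give bounds in terms of Littlestone dimension. Braverman et al. [6] extend these to all counterexample generators that are symmetric in the query and the target.

These are the closest works, and we borrow the minimax argument of [6]. They assume that the target belongs to the class, and they rely on symmetry. In that setting their bounds are sharper than ours. Both assumptions fail for KL regions around a misspecified black box, and Theorem 3 shows that this changes the query complexity.

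**Queries outside the family.** Głuch and Urbanke [10] learn realizable binary classes of VC dimension $d$ from $d\cdot\mathrm{polylog}(1/\tau)$ random counterexamples under an unknown distribution. They query modified majority votes. Balcan and Hanneke [3] obtain nearly tight agnostic bounds by asking for an example with a given label inside an arbitrary set. Neither kind of query is available here. Our proof of Theorem 1 follows the plan of [3]: find a rough predictor, then refine it using its mistakes.

**Other tools.** We use multiplicative weights [11], a variant of pairwise selection tournaments [8], and a standard comparison of KL and Hellinger distances [5]. Our lower bound is a layered version of Angluin's singleton example [1].

## 3 METHOD

### 3.1 Definitions and Notations

As in Theorem 3 of [9], we treat one target condition. All functions are measurable, logarithms are natural, and $0<\delta\le1/2$.

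**Definition 1 (Black Box and Surrogates).** Fix $0<\gamma<1$ and $0<\nu\le(1-\gamma)/2$. Put $\bar y=(1+\gamma)/2$ and
$$Y=[\nu,1-\bar y]\cup[\bar y,1-\nu].$$
A black box is a function $f:\mathcal X\to Y$, and the true one is $f^*$. Thus $\gamma$ and $\nu$ are the robustness and uncertainty parameters of [9], imposed on all inputs.

The family $\mathcal G$ is a finite set of functions $\mathcal X\to[0,1]$. A score $u$ has label $c(u)=\mathbf 1[u\ge1/2]$. For the input distribution $\mathcal P$, the disagreement rate is
$$\mathrm{err}(g)=\mathcal P\big(c(g(x))\ne c(f^*(x))\big).$$

**Definition 2 (Queries).** Let $D(u\|y)$ be the KL divergence between Bernoulli laws with means $u$ and $y$, and let
$$H_f(h,t)=\{x: D(h(x)\|f(x))>t\}.$$
A *point query* at $x$ returns $f^*(x)$. A *region query* $(h,t)$, with $h\in\mathcal G$ and $t\ge0$, returns $(x,f^*(x))$ for a fresh draw from $\mathcal P$ conditioned on $H_{f^*}(h,t)$. It returns "empty" if that region has mass zero. Each query costs one unit.

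Region queries are the sampling assumption of [9], with the threshold left to the learner. As in [2, 4], the learner knows $\mathcal P$, which may be the uniform distribution on its own records. It is also given the numerical parameters in each theorem.

**Definition 3 (Compatibility).** Given a tolerance $\rho\ge0$, a score $u$ is *compatible* with $y\in Y$ if $D(u\|y)\le\rho$. Two values in $Y$ are *separated* if no score is compatible with both.

Pinsker's inequality $D(u\|y)\ge2(u-y)^2$ gives, for $y\in Y$,
$$c(u)\ne c(y)\ \Longrightarrow\ D(u\|y)\ge\gamma^2/2.\tag{1}$$

### 3.2 The RAD Framework

RAD has two modules. Module I produces a short list containing a good surrogate, and Module II selects from the list.

**3.2.1 Module I. Calibrated Search.** The inputs are:

- a tolerance $\rho$, a mass $\kappa>0$ and a ratio $R\ge1$;
- a set $\mathcal T$ of at most $k$ thresholds;
- sets $S(g,h)=S(h,g)\subseteq\mathcal X$, on which $g$ and $h$ count as far apart;
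- a collection $\mathcal W$ of *scenarios* $(g,f)$, each pairing a surrogate with a possible black box.

Let $\mathcal G_0$ be the set of surrogates occurring in scenarios, and give each weight one. (If it is empty, return any surrogate.) For the current weights, let $L_f$ be the set of inputs $x$ at which the surrogates compatible with $f(x)$ hold at most half of the total weight.

Say that $h$ *exposes* $(g,f)$ if either $\mathcal P(S(g,h))\le\kappa$, or some $t\in\mathcal T$ satisfies
$$\mathcal P\big(H_f(h,t)\cap L_f\big)\ge\max\Big\{\frac\kappa4,\frac{\mathcal P(H_f(h,t))}{2R}\Big\}.\tag{2}$$
Repeat the following for $T=\lceil400\log(|\mathcal G|/\delta)\rceil$ rounds.

1. Choose a distribution on $\mathcal G_0$ maximizing the smallest probability of exposing a scenario. Draw $h$ from it and add $h$ to the list.
2. For each $t\in\mathcal T$, make a batch of $\lceil8R\rceil$ region queries $(h,t)$.
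3. A returned input $x$ is a *strike* for $g\in\mathcal G_0$ if $g(x)$ is incompatible with $f^*(x)$. Otherwise, if $x\in S(g,h)$, it is a *pardon* for $g$ with probability $\min\{1,\kappa/\mathcal P(S(g,h))\}$, using an independent coin.
4. Halve the weight of $g$ if some batch contains a strike for $g$ with no earlier pardon in that batch.

Pardons deal with the unknown mass of the queried region. In a small region, even the best surrogate may receive many strikes. The probabilities of strikes and pardons are divided by the same unknown mass, so it cancels when we ask which comes first.

**3.2.2 Module II. Selection.** The inputs are a list of surrogates, a pseudometric $\Delta$ on $[0,1]$, a radius $s\ge0$ and a mass $\mu>0$. Each entry has a counter starting at zero. It is *active* until its counter reaches $\log_{5/4}(1/\delta)$.

While two active entries $h,h'$ satisfy $\mathcal P(\Delta(h,h')>2s)>4\mu$, draw $x$ from $\mathcal P$ conditioned on this event and make a point query. At least one of $h(x),h'(x)$ is farther than $s$ from $f^*(x)$. Declare one such entry the loser, add 2 to its counter, and subtract 1 from the other counter. When no such pair remains, return an active entry.

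## 4 THEORETICAL ANALYSIS

We address two questions: (**Q1**) how cheaply can the error bound asserted for AID be reached, and (**Q2**) what does it cost to go below that bound? All proofs are in the appendix.

### 4.1 Analysis of the Modules

For two scenarios $(g,f)$ and $(h,f')$, write
$$C=\mathcal X\setminus\big(H_f(g,\rho)\cup H_{f'}(h,\rho)\big).$$

**Lemma 1.** Put $\eta=\kappa/(4000k)$. Suppose that any two scenarios $(g,f),(h,f')$ satisfy the following.

- (A) $\mathcal P(H_f(g,\rho))\le\eta$.
- (B) $S(g,h)\cap C\subseteq H_f(h,t)$ for every $t\in\mathcal T$.
- (C) If $\mathcal P(S(g,h))>\kappa$, there are $t\in\mathcal T$ and $W\subseteq H_f(h,t)\cap H_{f'}(g,t)$ such that $f(x),f'(x)$ are separated on $W$, $\mathcal P(W)\ge\kappa/2$, and both regions have mass at most $R\,\mathcal P(W)$.

If $(g^*,f^*)\in\mathcal W$, then with probability at least $1-\delta$, Module I lists some $h$ with $\mathcal P(S(g^*,h))\le\kappa$. It makes $O(kR\log(|\mathcal G|/\delta))$ queries.

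**Lemma 2.** Suppose that a list of $M$ surrogates contains $h^\circ$ with $\mathcal P(\Delta(h^\circ,f^*)>s)\le\mu$. Module II makes $O(M\log(1/\delta))$ queries. With probability at least $1-\delta$, its output $\hat h$ satisfies $\mathcal P(\Delta(\hat h,f^*)>3s)\le5\mu$.

### 4.2 Distillation at Polylogarithmic Cost

Our first theorem answers **Q1**.

**Theorem 1.** Let $\epsilon>0$, and suppose that some $g^*\in\mathcal G$ satisfies
$$\mathbb E_{\mathcal P}\big[(\operatorname{logit}g^*(x)-\operatorname{logit}f^*(x))^2\big]\le\epsilon.\tag{3}$$
Put $\Gamma=2+\log(1/\nu)$ and $J=\max\{1,\lceil\log(\gamma^2/\epsilon)\rceil\}$. There is an algorithm that makes
$$O\Big(J\Big(\Gamma+\log\frac J\delta\Big)\log\frac{J|\mathcal G|}{\delta}+\Gamma^7\log\frac{|\mathcal G|}{\delta}\Big)\tag{4}$$
queries and, with probability at least $1-\delta$, returns $\hat h\in\mathcal G$ with
$$\mathrm{err}(\hat h)\le\min_{g\in\mathcal G}\mathrm{err}(g)+\frac{\epsilon}{25\gamma^2}\le0.29\,\frac{\epsilon}{\gamma^2}.$$

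The theorem extends to the continuous family of [9]. Its surrogates have logit $\langle\boldsymbol\alpha,\mathbf b\circ\mathrm{softmax}(\mathbf wx)\circ x\rangle$, where $\mathbf b\in\{0,1\}^m$ is a sparse mask and $\mathbf w\in\mathbb R^{m\times m}$.

**Corollary 1.** Let the inputs lie in $[-1,1]^m$, and restrict the entries of $\boldsymbol\alpha,\mathbf w$ to $[-B,B]$ with $B\ge1$. If one such surrogate satisfies (3), then with probability at least $1-\delta$ we can find one with disagreement rate below $\epsilon/(3\gamma^2)$. The cost is (4) with $\log|\mathcal G|=O(m^2\log(2+Bm/\sqrt\epsilon))$.

### 4.3 The Exact Query Exponent

The answer to **Q2** depends on how much the divergence can change when the query and the target exchange roles.

**Definition 4 (Threshold Ladder).** Fix $0\le\rho<\gamma^2/2$. Call $(u,y,v,z)\in([0,1]\times Y)^2$ *admissible* if $u$ is compatible with $y$ and $v$ is compatible with $z$. Over admissible quadruples, define
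$$\omega(t)=\max\{D(u\|z):D(v\|y)\le t\},\qquad \beta=\min\{D(v\|y):c(u)\ne c(v)\}.$$
Set $t_0=\rho$, $t_{j+1}=\omega(t_j)$, and
$$K=1+\#\{j\ge0:t_j<\beta\}.$$

The extrema exist by compactness. By (1), compatible values have equal labels, so $\beta\ge\gamma^2/2$ and $2\le K\le\infty$. By continuity, some pair has $D(v\|z)=\rho$, and the quadruple $(v,z,v,z)$ shows that $t_1\ge t_0$. Since $\omega$ is nondecreasing, so is $(t_j)$. For $\rho=0$, all $t_j$ vanish and $K=\infty$.

**Theorem 2.** Let $k$ be an integer with $2\le k\le K$, and let $0<\tau<1$. Suppose that some $g^*\in\mathcal G$ satisfies
$$\mathcal P\big(D(g^*(x)\|f^*(x))>\rho\big)\le\frac{\tau}{40000k}.$$
There is an algorithm that makes
$$O\Big(\Big(k\tau^{-1/k}+\log\frac1\delta\Big)\log\frac{|\mathcal G|}{\delta}\Big)$$
queries and, with probability at least $1-\delta$, returns $\hat h\in\mathcal G$ with $\mathrm{err}(\hat h)\le\tau$.

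**Theorem 3.** Let $d\ge1$ be an integer.

(a) Suppose that $K<\infty$ and $N=\lfloor(16\tau)^{-1/K}\rfloor\ge48$. There are a distribution $\mathcal P$, a family $\mathcal G$ of size $N^d$, and a set of black boxes, each compatible everywhere with some member of $\mathcal G$, such that the following holds. Every algorithm making at most $dN/72$ queries has error greater than $\tau$ with probability at least $2/3$ on one of these black boxes. Its output need not belong to $\mathcal G$.

(b) Let $\gamma\le1/4$ and $\nu\le1/10$. Require all region queries to use one prescribed threshold $\zeta\in(0,0.15]$, such as $\zeta=\gamma^2$. Then (a) holds with $K$ replaced by 2 and with all the black boxes belonging to $\mathcal G$.

For the family in (a), Theorem 2 with $k=K$ gives $O(d\tau^{-1/K}\log(1/\tau))$ queries at constant confidence. The lower bound is $\Omega(d\tau^{-1/K})$. Hence the exponent $1/K$ is exact.

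**Lemma 3.** For every integer $k\ge2$, we have $K\ge k$ whenever
$$\sqrt\rho\le\min\Big\{\frac{\gamma}{9k},\frac{\nu}{18k^2}\Big\}.$$
For fixed $\gamma\le1/4$ and $\nu\le1/10$, $K$ is finite for all $0<\rho<\gamma^2/2$, and $K=\Theta(\rho^{-1/4})$ as $\rho\to0$.

**Discussion.** In this range of $\gamma$ and $\nu$, every fixed misspecification $\rho>0$ forces a polynomial cost $\tau^{-\Theta(\rho^{1/4})}$. The dependence on $\tau$ becomes logarithmic once $\rho$ is below a small constant times $\log^{-4}(1/\tau)$. For $\rho=0$, Theorem 2 with $k=\lceil\log(1/\tau)\rceil$ solves the problems of Theorem 3(b) with $O(d\log^2(1/\tau))$ queries. With the threshold fixed at $\gamma^2$, they require $\Omega(d\tau^{-1/2})$.

## 5 CONCLUSION

The error bound asserted for AID can be beaten without nested regions, at a cost linear in capacity and polylogarithmic in the other parameters. Below that bound, the threshold ladder determines the exact query exponent.

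These results concern query complexity only. They retain AID's assumption that disagreement regions can be sampled, and they require a known input distribution. We have not optimized constants and do not claim computational efficiency.

## 6 APPENDIX

### 6.1 Necessity of a Capacity Term

Let $\mathcal P$ be uniform on the $m$ coordinate vectors, and take $\mathbf w=0$ and $\mathbf b=\mathbf 1$. The AID surrogate has logit $\alpha_j/m$ at the $j$th vector, so it can represent every black box.

Let $f^*\equiv1-\bar y$. Start with the surrogate identically equal to $\bar y$, and correct each queried coordinate. The regions at threshold $\gamma^2$ are nested, and the training error is arbitrarily small. Yet after $q$ queries, the disagreement rate is at least $1-q/m$. For large $m$, this contradicts Theorem 3 of [9] as stated.

No other algorithm avoids a dependence on $m$. Draw $f^*$ uniformly from the $2^m$ functions with values in $\{1-\bar y,\bar y\}$. Each query has at most $2m+1$ possible replies. By Hoeffding's inequality, a fixed predictor has error at most $1/4$ for at most an $e^{-m/8}$ fraction of these functions. Thus $q$ queries achieve this error with probability at most $(2m+1)^qe^{-m/8}$.

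### 6.2 Proof of Lemma 1

**The true scenario is exposed with probability at least $1/2$.** Take two scenarios $(g,f),(h,f')$. We claim that $h$ exposes the first or $g$ exposes the second.

This is immediate if $\mathcal P(S(g,h))\le\kappa$. Otherwise take $t,W$ from (C). At any $x\in W$, the surrogates compatible with $f(x)$ and those compatible with $f'(x)$ form disjoint sets. Hence $W\subseteq L_f\cup L_{f'}$. One of these two sets contains at least half the mass of $W$, which gives (2) for the corresponding scenario.

Now draw two scenarios independently from any finitely supported distribution. By symmetry, the surrogate of the first exposes the second with probability at least $1/2$. The zero-one exposure matrix has finitely many rows, and therefore finitely many distinct columns. By the minimax theorem, the distribution in Step 1 exposes every scenario with probability at least $1/2$.

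Call $h$ *bad* if $\mathcal P(S(g^*,h))>\kappa$. In the next two steps, condition on the past and on a bad $h$.

**The weight of $g^*$ is rarely halved.** Let $\sigma=\mathcal P(S(g^*,h))$. Since $h\in\mathcal G_0$, it occurs in a scenario $(h,f')$. By (A) and (B), the set $S(g^*,h)\cap C$ has mass at least $\sigma-2\eta>0$, lies in every queried region, and contains no strike for $g^*$.

In a region of mass $a$, a draw is therefore a pardon for $g^*$ with probability at least
$$\frac\kappa\sigma\cdot\frac{\sigma-2\eta}{a}\ge\frac{\kappa}{2a}.$$
It is a strike with probability at most $\eta/a$. So a strike comes first with probability at most $2\eta/\kappa$. Over all batches, the weight of $g^*$ is halved with probability at most $2k\eta/\kappa=1/2000$.

**Exposure reduces the total weight.** Suppose that $h$ also exposes $(g^*,f^*)$. Take $t$ satisfying (2), and put $V=H_{f^*}(h,t)\cap L_{f^*}$ and $a=\mathcal P(H_{f^*}(h,t))$.

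Each point of $V$ is a strike for at least half of the weight. By averaging, surrogates holding at least one third of the weight satisfy $\mathcal P(V\cap H_{f^*}(g,\rho))\ge\mathcal P(V)/4$. For each such $g$, a draw is a strike with probability
$$p\ge\max\Big\{\frac{\kappa}{16a},\frac1{8R}\Big\}.$$
It is a pardon with probability at most $\kappa/a\le16p$. The batch contains a strike or pardon with probability at least $1-e^{-1}$, and the first of these is a strike with conditional probability at least $1/17$.

The weight of $g$ is thus halved with probability at least $(1-e^{-1})/17>1/27$. If $\phi$ is the share of the total weight that is halved, then $\mathbb E\phi\ge1/81$.

**Potential.** Let $Z$ be the total weight divided by the weight of $g^*$. Initially $Z\le|\mathcal G|$, and always $Z\ge1$. If $F$ indicates that the weight of $g^*$ is halved, one round multiplies $Z$ by
$$(1-\phi/2)(1+F)\le1-\phi/2+F.$$
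Combining the three steps, the new value $Z'$ satisfies
$$\mathbb E\big[Z'\,\mathbf 1[h\text{ is bad}]\mid\text{past}\big]\le Z\Big(1+\frac1{2000}-\frac1{324}\Big)\le Z\Big(1-\frac1{400}\Big).$$
Hence all $T$ listed surrogates are bad with probability at most $|\mathcal G|e^{-T/400}\le\delta$. The number of queries is at most $kT\lceil8R\rceil$. ∎

### 6.3 Proof of Lemma 2

The sum of the counters equals the number of queries, and each counter stays below $\log_{5/4}(1/\delta)+2$. This proves the query bound. The winner of a comparison stays active, so an output exists.

In any comparison involving $h^\circ$, it loses with conditional probability at most $1/4$. Since $\frac14(\frac54)^2+\frac34\cdot\frac45<1$, the number $5/4$ raised to its counter is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it reaches $1/\delta$ with probability at most $\delta$.

Otherwise $h^\circ$ is active at the end, so $\mathcal P(\Delta(\hat h,h^\circ)>2s)\le4\mu$. The triangle inequality completes the proof. ∎

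### 6.4 Proofs of Theorem 1 and Corollary 1

Let $\Delta$ be the Hellinger metric,
$$\Delta(u,y)^2=(\sqrt u-\sqrt y)^2+(\sqrt{1-u}-\sqrt{1-y})^2.$$
For $y\in Y$ we use the standard bounds
$$\Delta(u,y)^2\le D(u\|y)\le\Gamma\Delta(u,y)^2,\qquad D(u\|y)\le\tfrac18(\operatorname{logit}u-\operatorname{logit}y)^2.\tag{5}$$

To verify them, let $z$ be the square root of the likelihood ratio, so $z^2\le1/\nu$. Under the Bernoulli law with mean $y$, the quantities $\Delta^2$ and $D$ are the means of $(z-1)^2$ and $\varphi(z)=2z^2\log z-z^2+1$. The first bound follows from $\varphi(z)-(z-1)^2=2z(z\log z-z+1)\ge0$. The second follows from $\varphi(1)=\varphi'(1)=0$ and $\varphi''(z)=4+4\log z\le2\Gamma$. For the third, $D$ is a Bregman divergence of $\log(1+e^\theta)$, whose second derivative is at most $1/4$.

**Localization.** Put $\tau=\epsilon/\gamma^2$, $\lambda=\sqrt\Gamma$ and $\Lambda=15\lambda$. For $0\le j\le J$, define
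$$r_j=\frac{\gamma}{2\lambda}\Lambda^{j-J},\qquad \mu_j=\frac{5000\Lambda^2\epsilon}{r_j^2}.$$
We construct $h_j\in\mathcal G$ such that
$$\mathcal P(\Delta(h_j,f^*)>r_j)\le\mu_j.\tag{6}$$
Since $\mu_0\ge e^J\tau\ge1$, any $h_0$ works.

Given $h_j$, write $r=r_j$ and $\mu=\mu_j$. Run Module I with $k=1$ and
$$\rho=r^2,\quad \kappa=\frac{\mu}{10\Lambda^2},\quad R=60\Lambda^2,\quad \mathcal T=\{9\Gamma r^2\},\quad S(g,h)=\{\Delta(g,h)>4\lambda r\}.$$
Then $\eta=\epsilon/(8r^2)$. Let $\mathcal W$ consist of all $(g,f)$ satisfying
$$\mathcal P(H_f(g,\rho))\le\eta,\qquad \mathcal P(\Delta(h_j,f)>r)\le\mu.$$
Condition (A) holds by definition. Equations (3), (5), (6) and Markov's inequality give $(g^*,f^*)\in\mathcal W$.

Take two scenarios and put $W=S(g,h)\cap C$. On $C$, both $\Delta(g,f)$ and $\Delta(h,f')$ are at most $r$. Thus on $W$,
$$\Delta(h,f)>3\lambda r,\qquad \Delta(g,f')>3\lambda r,\qquad \Delta(f,f')>2r.$$
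By (5), $W$ lies in both regions at threshold $9\Gamma r^2$, and $f,f'$ are separated on $W$. In particular, (B) holds.

Outside a set of mass $2\mu+\eta\le3\mu$,
$$\Delta(h,f)\le\Delta(h,f')+\Delta(f',h_j)+\Delta(h_j,f)\le3r.$$
By (5), $H_f(h,9\Gamma r^2)$ has mass at most $3\mu$. The same holds for $H_{f'}(g,9\Gamma r^2)$. If $\mathcal P(S(g,h))>\kappa$, then $\mathcal P(W)\ge\kappa-2\eta\ge\kappa/2$. Since $3\mu=R\kappa/2$, condition (C) follows.

By Lemma 1, the list contains $h$ with $\mathcal P(\Delta(h,f^*)>5\lambda r)\le2\kappa$. Lemma 2 then yields $h_{j+1}$ satisfying (6), because $15\lambda r=r_{j+1}$ and $10\kappa=\mu_{j+1}$.

Use failure probability $\delta/(4J)$ in each module call. All stages succeed with probability at least $1-\delta/2$, and their total cost is the first term of (4).

**Refinement.** Write $h=h_J$ and $\mu=\mu_J=\Theta(\Gamma^2\tau)$. By (5) and (6), the region $A=H_{f^*}(h,\gamma^2/4)$ has mass $a\le\mu$. By (1), it contains all label errors of $h$. If a query reports it empty, return $h$. Otherwise define
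$$p_g=\mathcal P(c(g)\ne c(h)),\qquad q_g=\mathcal P\big(c(g)\ne c(h),\ c(h)\ne c(f^*)\mid A\big).$$
The learner knows $p_g$. Since labels are binary,
$$\mathrm{err}(g)-\mathrm{err}(h)=p_g-2aq_g.\tag{7}$$

By Hoeffding's inequality, $O(\Gamma^4\log(|\mathcal G|/\delta))$ draws from $A$ give empirical frequencies with $|\hat q_g-q_g|\le\tau/(400\mu)$ for all $g$, except with probability $\delta/4$.

For each multiple $b$ of $\tau/400$ in $[0,\mu]$, let $g_b$ minimize $p_g-2b\hat q_g$. This gives $O(\Gamma^2)$ candidates. Some $b$ is within $\tau/400$ of $a$. For this $b$, the objective is uniformly within $\tau/100$ of (7), so
$$\mathrm{err}(g_b)\le\min_g\mathrm{err}(g)+\tau/50.$$

The objective vanishes at $h$, so every candidate has $p_g\le2\mu$. If $p_g=0$, then (7) is zero. Otherwise (7) equals $p_g(2\pi_g-1)$, where
$$\pi_g=\mathcal P\big(c(g)\ne c(f^*)\mid c(g)\ne c(h)\big).$$
A total of $O(\Gamma^6\log(\Gamma/\delta))$ point queries estimates $\pi_g$ within $\tau/(400\mu)$ for all candidates, except with probability $\delta/4$. This estimates each value of (7) within $\tau/100$.

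Return the candidate with the smallest estimate. Its excess error is at most $\tau/50+\tau/50=\tau/25$, and refinement costs at most the second term of (4).

Finally, a label error of $g^*$ forces a logit gap of at least $\log\frac{1+\gamma}{1-\gamma}\ge2\gamma$. Thus (3) gives $\mathrm{err}(g^*)\le\tau/4$, and $\tau/4+\tau/25=0.29\tau$. ∎

**Proof of Corollary 1.** Round the entries of $\boldsymbol\alpha,\mathbf w$ toward zero to multiples of $\xi=\sqrt\epsilon/(60Bm)$, keeping the mask. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so each logit changes by at most $\xi+2Bm\xi\le\sqrt\epsilon/20$.

The rounded family has at most $2^m(2B/\xi+1)^{m^2+m}$ members and satisfies (3) with $1.05^2\epsilon$. Apply Theorem 1 and use $0.29\cdot1.05^2<1/3$. ∎

### 6.5 Proof of Theorem 2

Put $\kappa=\tau/10$, $\eta=\kappa/(4000k)$ and $\theta=\kappa^{1/k}$.

**Screening.** Make $O(\theta^{-1}\log(|\mathcal G|/\delta))$ point queries at independent draws from $\mathcal P$. Let $\mathcal G_1$ contain the surrogates that are incompatible with at most a $\theta/2$ fraction of the replies. Since $\eta\le\theta/4$, Chernoff bounds show that, with probability at least $1-\delta/3$, we have $g^*\in\mathcal G_1$ and $\mathcal P(H_{f^*}(h,\rho))\le\theta$ for every $h\in\mathcal G_1$.

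Let $\mathcal W$ consist of all $(g,f)$ such that
$$g\in\mathcal G_1,\qquad \mathcal P(H_f(g,\rho))\le\eta,\qquad \mathcal P(H_f(h,\rho))\le\theta\ \text{ for all }h\in\mathcal G_1.$$
On the event above, $(g^*,f^*)\in\mathcal W$. Run Module I with
$$\mathcal T=\{t_0,\dots,t_{k-2}\},\qquad R=5/\theta,\qquad S(g,h)=\{c(g)\ne c(h)\}.$$

**Conditions (A) and (B).** Condition (A) holds by definition. Fix two scenarios. At points of $C$, the quadruples $(h,f',g,f)$ and $(g,f,h,f')$ are admissible. Hence on $S(g,h)\cap C$, both $D(h\|f)$ and $D(g\|f')$ are at least $\beta>t_{k-2}$. This proves (B).

**Condition (C).** Assume that $\mathcal P(S(g,h))>\kappa$. Define
$$U_j=C\cap\big(H_f(h,t_j)\cup H_{f'}(g,t_j)\big)\quad(0\le j\le k-2),\qquad U_{k-1}=C\cap S(g,h).$$
We claim that for $1\le j\le k-1$,
$$U_j\subseteq H_f(h,t_{j-1})\cap H_{f'}(g,t_{j-1}),\quad\text{and } f,f'\text{ are separated on }U_j.\tag{8}$$

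For $j=k-1$, the inclusion was just proved. Separation follows from (1), since $f$ and $f'$ have different labels there.

For $j\le k-2$, take $x\in U_j$ and suppose by symmetry that $D(h\|f)>t_j\ge t_{j-1}$ at $x$. If $D(g\|f')\le t_{j-1}$, the quadruple $(h,f',g,f)$ would give $D(h\|f)\le\omega(t_{j-1})=t_j$, a contradiction. If a score $v$ were compatible with both $f(x)$ and $f'(x)$, the quadruple $(h,f',v,f)$ would give $D(h\|f)\le\omega(\rho)=t_1\le t_j$, again a contradiction. This proves (8).

The sets $U_j$ are nested, with $\mathcal P(U_0)\le2\theta$ and $\mathcal P(U_{k-1})\ge\kappa/2$. Therefore
$$\prod_{j=1}^{k-1}\frac{\mathcal P(U_{j-1})}{\mathcal P(U_j)}\le\frac{4\theta}{\kappa}=4\theta^{-(k-1)}.$$
Some factor is at most $4/\theta$. For that $j$, take $W=U_j$ and $t=t_{j-1}$. Then $\mathcal P(W)\ge\kappa/2$, and each of the two regions has mass at most
$$\mathcal P(U_{j-1})+2\eta\le(5/\theta)\,\mathcal P(W).$$
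Together with (8), this proves (C).

**Output.** By Lemma 1 and (1), the list contains a surrogate with error at most $\kappa+\eta\le2\kappa$. Apply Lemma 2 with $\Delta(u,v)=|c(u)-c(v)|$, $s=0$ and $\mu=2\kappa$. The output has error at most $10\kappa=\tau$. Give each module failure probability $\delta/3$. Since $\theta^{-1}=O(\tau^{-1/k})$, the costs add up to the stated bound. ∎

### 6.6 Proof of Theorem 3

**Construction for (a).** For $1\le j<K$, choose an admissible quadruple $(u_j,y_j,v_j,z_j)$ with
$$D(v_j\|y_j)\le t_{j-1},\qquad D(u_j\|z_j)=t_j.$$
For $j=K$, choose one with $c(u_K)\ne c(v_K)$ and $D(v_K\|y_K)=\beta\le t_{K-1}$. Also choose $v_0\in[0,1]$ and $z_0\in Y$ with $D(v_0\|z_0)=\rho$.

The domain consists of a point $x_0$ and the triples $(i,b,j)\in[d]\times[N]\times[K]$. A triple has mass $N^{-j}/(4d)$. The point $x_0$ has the remaining mass, which is at least $1/2$.

For $a\in[N]^d$, set $g_a(x_0)=v_0$, $f_a(x_0)=z_0$, and
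$$\big(g_a,f_a\big)(i,b,j)=\begin{cases}(u_j,y_j)&\text{if }b=a_i,\\(v_j,z_j)&\text{otherwise.}\end{cases}$$
Let $\mathcal G=\{g_a\}$. Each $g_a$ is compatible with $f_a$ everywhere. Draw $a^*$ uniformly and put $f^*=f_{a^*}$.

Each coordinate in which $a$ and $a'$ differ contributes mass at least $N^{-K}/(2d)\ge8\tau/d$ to the label disagreement of $f_a$ and $f_{a'}$. Given the algorithm's output, choose $\hat a$ so that the labels of $f_{\hat a}$ are closest to it. If the output has error at most $\tau$, then $f_{\hat a}$ has error at most $2\tau$. In that case, $\hat a$ agrees with $a^*$ in at least $3d/4$ coordinates.

**Simulating queries.** We answer all queries using *tests* of the form "is $a_i^*=b$?" and occasional *gifts*, each of which reveals one coordinate.

A point query needs at most one test. For a region query with $t<\rho$, the region contains $x_0$. Rejection sampling from $\mathcal P$ therefore answers it with at most two tests in expectation.

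Now consider a query $(g_a,t)$ with $t\ge\rho$. Its region consists of the following points, for each $i$ with $a_i\ne a_i^*$:

- the points $(i,a_i,j)$ with $D(u_j\|z_j)>t$;
- the points $(i,a_i^*,j)$ with $D(v_j\|y_j)>t$.

Every such $i$ contributes the same mass. Test the coordinates of $a$ in random order, stopping at the first negative answer. This selects a uniformly random wrong coordinate $i$ using one negative test. If there is no wrong coordinate, or no level qualifies, answer "empty".

Otherwise, draw the kind of point and its level with the correct probabilities, which do not depend on $a^*$. A point of the first kind can be returned at once. For the second kind, take $a_i^*$ as a gift.

If a point of the second kind qualifies at level $j$, then $t_{j-1}>t\ge t_0$. Hence $j\ge2$, and $(i,a_i,j-1)$ also qualifies and has $N$ times its mass. A gift therefore occurs with probability at most $1/N$.

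**Counting.** After at most $q$ queries, test all coordinates of $\hat a$. Let $n$ be the total number of negative tests. Then $\mathbb En\le2q+d$, and the expected number of gifts is at most $q/N$.

Call a coordinate *found* after a positive test or a gift. Given the simulator's history, each unfound coordinate is uniform on its values not yet excluded. At most $2n/N$ coordinates ever have $N/2$ or more values excluded. A test on any other unfound coordinate succeeds with conditional probability at most $2/N$. There are at most $n+d$ tests on unfound coordinates. Hence
$$\mathbb E[\text{number found}]\le\frac qN+\frac{2\,\mathbb En}{N}+\frac{2(\mathbb En+d)}{N}\le\frac{9q+6d}{N}\le\frac d4,$$
using $q\le dN/72$ and $N\ge48$.

Success requires at least $3d/4$ found coordinates. By Markov's inequality, it has probability at most $1/3$. The same bound then holds for some fixed $a^*$.

**Proof of (b).** Let $I(p)=1/(p(1-p))$. We have
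$$D(u\|y)=\int_y^u(u-p)I(p)\,dp.\tag{9}$$
The function $I$ is convex and $I'(\bar y)>0$. Thus for $\bar y<v<1$,
$$D(\bar y\|v)-D(v\|\bar y)=\int_{\bar y}^v(2p-\bar y-v)I(p)\,dp\ge\frac{I'(\bar y)}6(v-\bar y)^3>0.\tag{10}$$
Pinsker's inequality gives $D(1-\nu\|\bar y)\ge2(0.275)^2>0.15$. So some $v\in(\bar y,1-\nu]$ satisfies $D(v\|\bar y)=\zeta<D(\bar y\|v)$.

Use the construction with $\rho=0$, $v_0=z_0=\bar y$, and two levels, whose quadruples are $(\bar y,\bar y,v,v)$ and $(\bar y,\bar y,1-\bar y,1-\bar y)$. Then $f_a=g_a$.

At threshold $\zeta$ and for a wrong coordinate $i$, the point $(i,a_i,1)$ qualifies and $(i,a_i^*,1)$ does not. A gift again has probability at most $1/N$, and the counting is unchanged. ∎

### 6.7 Proof of Lemma 3

Write $s_j=\sqrt{t_j}$.

**Lower bound on $K$.** Suppose that $s_j\le\nu/(3k)$, and take an admissible quadruple with $D(v\|y)\le t_j$. By Pinsker's inequality, its entries lie in an interval of length at most $3s_j\le\nu/k$ containing $y$. This interval lies in $[\nu/2,1-\nu/2]$, where $|(\log I)'|\le2/\nu$. So $I$ varies on it by a factor of at most $e^{2/k}$.

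By (9), the divergence between two points of the interval lies between $\frac12\min I$ and $\frac12\max I$ times their squared distance. The triangle inequality along $u,y,v,z$ gives
$$s_{j+1}\le e^{1/k}(s_j+2\sqrt\rho).$$
By induction, for $j\le k-1$,
$$s_j\le e^{j/k}(2j+1)\sqrt\rho\le6k\sqrt\rho\le\min\Big\{\frac{\nu}{3k},\frac{2\gamma}3\Big\}.$$
Hence $t_{k-2}<\gamma^2/2\le\beta$, and $K\ge k$.

**Upper bound on $K$.** Let $\gamma\le1/4$, $\nu\le1/10$ and $\rho>0$. Below, $c_1,c_2>0$ depend only on $\gamma$ and $\nu$. We have
$$\beta\le D(1-\bar y\|\bar y)\le\tfrac14\log\tfrac53<0.15<D(1-\nu\|\bar y).$$
For $\rho\le t<\beta$, choose $v\in(\bar y,1-\nu]$ with $D(v\|\bar y)=t$, and $u\in(1/2,\bar y)$ with $D(u\|\bar y)=\rho$. The quadruple $(u,\bar y,v,v)$ is admissible, so
$$\omega(t)\ge D(u\|v)=D(u\|\bar y)+D(\bar y\|v)+(\bar y-u)(\operatorname{logit}v-\operatorname{logit}\bar y).$$

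Since $I$ is bounded on $[\nu,1-\nu]$, equation (9) shows that $v-\bar y$ and $\bar y-u$ are at least constant multiples of $\sqrt t$ and $\sqrt\rho$, respectively. Together with (10), this gives
$$\omega(t)\ge t+c_1\big(\sqrt{\rho t}+t^{3/2}\big).$$
While $t_j<\beta$, we have $\sqrt\rho+s_j^2\le2s_j$. Taking square roots therefore yields
$$s_{j+1}\ge s_j+c_2(\sqrt\rho+s_j^2).$$

Among the indices with $t_j<\beta$, at most $1+\rho^{-1/4}/c_2$ have $s_j<\rho^{1/4}$, and at most $1+1/(c_2\sigma)$ have $s_j\in[\sigma,2\sigma)$. Summing over $\sigma=2^i\rho^{1/4}\le1$, $i\ge0$, gives $K=O(\rho^{-1/4})$. The first part supplies the matching lower bound. ∎
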